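# The Volatility Tax of Neutral Demand Allocation: Sharp Bounds for Linear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketplace that splits stationary Gaussian demand among $N\ge2$ sellers by causal linear filters can raise every seller's root forecast error, and hence its safety stock, to any multiple $\alpha>1$ of its value under the uniform split. Caldentey and Xie (2026) proved this and observed that the average variance of seller demand must then rise. We study how small this *volatility tax* can be, measured in units of the mean squared forecast error under the uniform split. For i.i.d. demand and equal shares of current-period demand, its infimum is exactly
$$(\alpha^2-1)\,\frac{1-\alpha^{-2N}}{1-\alpha^{-2(N-1)}},$$
whereas the rules of Caldentey and Xie pay at least $\alpha^2$. For i.i.d. demand we also find the infimum with unrestricted shares, for every $N$ and $\alpha$. With three or more sellers it can be strictly smaller. For general stationary demand, the infimum lies within a factor $N/(N-1)$ of a water-filling bound, and this factor is best possible. Finally, under i.i.d. demand, equal-share rules that remember $d$ periods pay more than $1/d$, however close $\alpha$ is to one.

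*Key words:* Demand allocation; Safety stock; Forecast error; Inner–outer factorization; Lower bounds.

## 1. Introduction

An online marketplace decides which seller receives each order, and so determines the sales history from which each seller forecasts. Caldentey and Xie (2026), hereafter CX, show that this gives the platform control over inventory. By adding lagged corrections to an even split, it can multiply all safety stocks by any factor $\alpha>1$. It can do so while remaining *neutral*, meaning that all sellers have the same mean demand and the same mean squared forecast error (MSFE).

This control has a side effect. Any departure from the uniform split raises the average unconditional variance of seller demand, which CX call a volatility tax. The variance measures the workload swings that sellers must absorb. In a Gaussian model it also determines how often a rule prescribes a negative allocation. CX prove that the tax is positive but do not determine how large it must be. Under i.i.d. demand, their rules more than double the variance even for a one percent increase in safety stock.

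We therefore ask: *what is the least volatility that a neutral platform must impose to reach a given forecast error?*

We work with the deterministic linear policies of CX and obtain three main results. First, for i.i.d. demand we find the least tax among policies that share current-period demand equally. It tends to zero as $\alpha\downarrow1$, but always exceeds the increase in MSFE. Second, still for i.i.d. demand, we solve the problem over all neutral policies. Equal shares are optimal for $\alpha$ near one. For $N\ge3$ and $\alpha$ just below $N/(N-2)$, an optimal policy instead conceals market demand from only two sellers. Third, for every demand process in the model we determine the least tax up to the sharp factor $N/(N-1)$, and we find its exact slope at the uniform split.

**Roadmap.** Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the inequality behind the exact formulas, and Section 5 presents the main results. Section 6 evaluates them numerically. Section 7 considers memory and randomization, and Section 8 concludes. Proofs are in Appendix A.

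## 2. Related Literature

The question comes from information design in operations, and the methods come from the theory of Hardy spaces.

### 2.1. Forecastability as a design variable

Caldentey et al. (2025) use inner–outer factorization to design a retailer's orders when a supplier forecasts from them. Talwai et al. (2026) and Caldentey et al. (2026) develop implementable rules for that setting. Wen, Hurvich and Zhang (2026) obtain exact frontiers between retailer inventory variance and supplier forecast error for MA(1) and AR(1) demand. Each of these papers designs a single filter.

CX introduce the problem with $N$ filters coupled by market clearing. Their Proposition 2 gives the positivity of the tax, and their Propositions 3 and 4 give the moving-average rules that serve as our benchmark. We know of no earlier sharp bound on the tax.

### 2.2. Norm inequalities and inner functions

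The root MSFE of filtered white noise is the Mahler measure of the filter. The fact that variance is at least MSFE is then Landau's inequality. Gonçalves refined it for a single polynomial; see Borwein, Mossinghoff and Vaaler (2005). The water-filling bound that we use is the classical calculation for Gaussian channels (Cover and Thomas 2006, Chapter 9).

Our constructions borrow several ideas. Convex combinations of inner functions were studied by Fisher (1968), and averaging Möbius transforms around a circle is a device of Bernard, Garnett and Marshall (1977). All-pass filters with a nearly constant phase difference go back to Darlington (1950). One range of Theorem 2 uses residue cancellation in cyclic sums of elliptic functions, as in Khare, Lakshminarayan and Sukhatme (2003). The threshold for that range also occurs for means of unitary operators (Kadison and Pedersen 1985).

**Positioning and contributions.** We prove a strengthening of Landau's inequality for $N$ functions with constant sum, solve the resulting optimization over their values at the origin, and construct real, exactly neutral policies that approach the bound.

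## 3. Model Setup

⋄ **Market demand.** As in CX, $D_t=\mu+\psi(\mathcal B)\epsilon_t$. Here $\{\epsilon_t\}$ is standard Gaussian white noise, $\mathcal B$ is the backshift operator, and $\psi$ is a real outer function in the Hardy space $\mathbb H^2$. We call a function *real* if its Taylor coefficients are real.

Integrals are over the unit circle $\mathbb T$ with normalized Lebesgue measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb T)$. The normalized spectral density of demand is $f=|\psi|^2/\psi(0)^2$. We write $f_*=\operatorname{ess\,inf}f$. Demand is i.i.d. when $f\equiv1$.

⋄ **Allocation policies.** Fix $N\ge2$. An *admissible policy* $\pi=(T_1,\dots,T_N)$ consists of real functions with $T_n\in\mathbb H^2$, $\psi T_n\in\mathbb H^2$ and $\sum_nT_n=N$. Seller $n$ receives
$$D_{nt}=\frac\mu N+\frac1N\,T_n(\mathcal B)(D_t-\mu).$$
Let $\sigma_n$ be its one-step root MSFE given its own history. Its safety stock is proportional to $\sigma_n$. The uniform split $T_n\equiv1$ gives $\sigma_n=\sigma_L:=|\psi(0)|/N$.

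**Definition 1.** An admissible policy is *neutral of level $\alpha$* if $\sigma_n=\alpha\sigma_L$ for all $n$. It is *balanced* if $T_n(0)=1$ for all $n$. It has *memory $d$* if every $T_n$ is a polynomial of degree at most $d$.

A balanced policy gives each seller $D_t/N$ plus an offset known before period $t$. This is the form used by the order-level routing algorithm of CX.

⋄ **The volatility tax.** The tax is the increase in average seller variance over the uniform split, in units of $\sigma_L^2$:
$$\mathcal V(\pi)=\frac1N\sum_n\int f\,(|T_n|^2-1)=\frac1N\sum_n\int f\,|T_n-1|^2. \tag{1}$$
The second equality uses $\sum_nT_n=N$. For $\alpha>1$, let $\mathcal V^*(\alpha)$ be the infimum of (1) over neutral policies of level $\alpha$. Let $\mathcal V_B^*(\alpha)$ be the infimum over those that are also balanced.

The platform's payoff in CX depends on a neutral policy only through $\alpha$, so lowering the tax at a fixed level leaves that payoff unchanged. For even $N$, their rule $T_n=1+(-1)^n\alpha z$ pays $\alpha^2\int f$. For odd $N$ and i.i.d. demand, their rule pays $(1+1/N)\alpha^2$.

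## 4. Preliminaries

### 4.1. Inner–outer factorization

Write $M(T)=\exp\int\log|T|$. A function $O\in\mathbb H^2$ is *outer* if $|O(0)|=M(O)>0$. A bounded analytic function $I$ is *inner* if $|I|=1$ a.e. on $\mathbb T$. We use the following standard facts (Rudin 1987, Chapters 15 and 17; Brockwell and Davis 2006, Section 5.8).

**Lemma 1.**

(a) *Every nonzero real $T\in\mathbb H^2$ factors as $T=OI$, with $O$ real and outer, $I$ real and inner, and $O(0)=M(T)$.*

(b) *A function that is invertible in $\mathbb H^\infty$ is outer.*

(c) *If $T\in\mathbb H^2$ has $T(0)=1$ and no singular inner factor, then $M(T)=\prod|a|^{-1}$ over its zeros $a$ in the open disc, counted with multiplicity.*

(d) *Under an admissible policy, $\sigma_n=\sigma_LM(T_n)$.*

### 4.2. Market clearing as a lower bound on variance

Under a neutral policy of level $\alpha$, each seller has $\|T_n\|^2\ge\alpha^2$. The constraint $\sum_nT_n=N$ forces more. For $x\in[-1,1]^N$, define
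$$P_n=\prod_{m\ne n}x_m,\qquad L(x)=\sum_nP_n(1-x_n^2),\qquad Q(x)=\sum_n(1-P_n^2),$$
and put $R(x)=L(x)^2/Q(x)$ when $Q(x)>0$.

**Proposition 1 (Lower bound).** *Let $\pi$ be neutral of level $\alpha$, and let $x_n=T_n(0)/\alpha$. Then $x\in[-1,1]^N$, $\sum_nx_n=N/\alpha$, and*
$$Q(x)\sum_n\big(\|T_n\|^2-\alpha^2\big)\ \ge\ \alpha^2L(x)^2.$$
*In particular, if demand is i.i.d. and $Q(x)>0$, then*
$$\mathcal V(\pi)\ \ge\ \alpha^2-1+\frac{\alpha^2}{N}R(x). \tag{2}$$

The proof pairs the market-clearing identity with the product of all the sellers' inner factors. In (2), the term $\alpha^2-1$ is the intended increase in MSFE. The last term is predictable variation, which sellers must bear although it adds nothing to their safety stock.

## 5. Minimum-Variance Neutral Allocation Policies

We begin with a rule that turns out to be optimal for two sellers.

**Example 1 (Two sellers).** Let demand be i.i.d., and set $D_{nt}=D_t/2+(-1)^nb_t$, where
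$$b_t=\alpha^{-2}b_{t-2}+\tfrac12(\alpha-\alpha^{-3})(D_{t-1}-\mu).$$
The two transfer functions are
$$1\pm\frac{(\alpha-\alpha^{-3})z}{1-\alpha^{-2}z^2}=\frac{(1\pm\alpha z)(1\mp\alpha^{-3}z)}{1-\alpha^{-2}z^2}.$$
Each has a single zero in the disc, of modulus $1/\alpha$, so the policy is neutral of level $\alpha$. Its tax is $(\alpha-\alpha^{-3})^2/(1-\alpha^{-4})=\alpha^2-\alpha^{-2}$. ∎

### 5.1. Equal shares

Define $\tau_N(1)=0$ and, for $\alpha>1$,
$$\tau_N(\alpha)=(\alpha^2-1)\frac{1-\alpha^{-2N}}{1-\alpha^{-2(N-1)}}=(\alpha^2-1)\Big(1+\frac1{\alpha^2+\alpha^4+\dots+\alpha^{2N-2}}\Big). \tag{3}$$

**Theorem 1.** *Suppose demand is i.i.d. For all $N\ge2$ and $\alpha>1$,*
$$\mathcal V_B^*(\alpha)=\tau_N(\alpha).$$
*The infimum is the same over policies of finite memory.*

Suppose the tax is capped at $C$. Then balanced policies implement every level with $\tau_N(\alpha)<C$ and none with $\tau_N(\alpha)>C$. Thus any positive cap leaves room to raise safety stocks, although every cap $C\le1$ excludes the moving-average rules of CX.

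### 5.2. Unrestricted shares

Neutrality equalizes mean demand, but it allows sellers to receive different shares $T_n(0)/N$ of the current deviation from the mean. Put $\Delta=N(1-1/\alpha)$. For $2\le k\le N$ with $k>\Delta$, let $x^{(k)}$ have $k$ coordinates equal to $y_k=1-\Delta/k$ and the others equal to 1. Then
$$R_k:=R(x^{(k)})=\frac{k^2y_k^{2k-2}(1-y_k^2)^2}{N-k\,y_k^{2k-2}-(N-k)\,y_k^{2k}}.$$
The condition $\Delta<2$ always holds for $N=2$. For $N\ge3$ it means $\alpha<N/(N-2)$.

**Theorem 2.** *Suppose demand is i.i.d. For all $N\ge2$ and $\alpha>1$,*
$$\mathcal V^*(\alpha)=\begin{cases}\displaystyle\alpha^2-1+\frac{\alpha^2}N\min_{2\le k\le N}R_k,&\Delta<2,\\[2mm]\alpha^2-1,&\Delta\ge2.\end{cases}$$
*For fixed $N$, the unique minimizer is $k=N$ when $\Delta$ is sufficiently small, and $k=2$ when $\Delta<2$ is sufficiently close to 2.*

In the policies that approach the $k$th value, $k$ sellers receive non-invertible streams and a reduced share of the current deviation. The other $N-k$ sellers can recover market demand from their own sales, and reach the target forecast error through a larger share. So although the problem is symmetric in the sellers, minimizing the tax can require treating them differently.

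### 5.3. Autocorrelated demand

When $f$ is not constant, forecast error is cheapest to create at frequencies where demand varies least. Let $\lambda>0$ be the unique solution of $\int\log^+(\lambda/f)=2\log\alpha$, and put
$$a=\max\{1,\sqrt{\lambda/f}\},\qquad W(\alpha)=\int f\,(a^2-1)=\int(\lambda-f)^+.$$

**Theorem 3.** *For every demand process of Section 3, all $N\ge2$ and all $\alpha>1$,*
$$W(\alpha)\ \le\ \mathcal V^*(\alpha)\ \le\ \mathcal V_B^*(\alpha)\ \le\ \int f\,\tau_N(a)\ \le\ \frac N{N-1}\,W(\alpha).$$
*The upper bounds also hold for the infimum over balanced neutral policies of finite memory.*

**Corollary 1 (Marginal tax).** *For every such demand process, as $\alpha\downarrow1$,*
$$\frac{W(\alpha)}{\alpha^2-1}\to f_*,\qquad \frac{\mathcal V^*(\alpha)}{\alpha^2-1}\to\frac N{N-1}f_*,\qquad \frac{\mathcal V_B^*(\alpha)}{\alpha^2-1}\to\frac N{N-1}f_*.$$

Hence the factor $N/(N-1)$ is best possible for each demand process whose spectral density is bounded away from zero.

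## 6. Illustrative Example

Take four sellers and i.i.d. demand, so that the tax equals the proportional increase in average variance.

| $\alpha$ | Rule of CX | $\mathcal V_B^*$ | $\mathcal V^*$ | Minimizing $k$ | $\alpha^2-1$ |
|---|---|---|---|---|---|
| 1.05 | 1.1025 | 0.1305 | 0.1305 | 4 | 0.1025 |
| 4/3 | 1.7778 | 0.8515 | 0.8512 | 3 | 0.7778 |
| 1.6 | 2.5600 | 1.6203 | 1.5964 | 2 | 1.5600 |
| 2 | 4.0000 | 3.0357 | 3.0000 | n/a | 3.0000 |

A 5% increase in safety stock raises variance by 110% under the rule of CX, while the infimum is 13%. Each of $k=4,3,2$ is optimal at some level, although the gain from unequal shares is small in this instance.

With autocorrelated demand, the saving can remain large at high levels. Keep $N=4$, and let $\psi(z)=1/(1-0.8z)$ and $\alpha=5$. Then $\int f=25/9$ and $f\le25=\lambda$. The rule of CX gives an average variance of about $72.2\,\sigma_L^2$. Since $(s-1)/(s+s^2+s^3)\le1/12$ for $s\ge1$, Theorem 3 gives a policy with the same safety stocks and average variance below $25.3\,\sigma_L^2$. No policy of this level has average variance below $25\,\sigma_L^2$.

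## 7. Discussion

### 7.1. Limited memory

CX select their rules for their short memory. The next result shows that short memory carries a fixed cost.

**Proposition 2.** *Suppose demand is i.i.d., $\alpha>1$ and $d\ge1$. Every balanced neutral policy of level $\alpha$ and memory $d$ satisfies*
$$\mathcal V(\pi)\ \ge\ \frac{\alpha^2-1}{1-\alpha^{-2d}}\ >\ \frac1d.$$
*For even $N$, some such policy has tax at most $1+\alpha^{-2}$ times the middle expression.*

For i.i.d. demand, even $N$ and $\alpha$ near one, balanced policies therefore need memory of order $1/(\alpha-1)$ to come within a constant factor of $\tau_N(\alpha)$, and this order suffices.

### 7.2. Private randomization

The policies of CX are deterministic functions of demand. A platform with a private source of randomness could add independent zero-sum Gaussian noise to the uniform split, giving each seller the spectral density $\sigma_L^2\max\{f,\lambda\}$. It would then pay exactly $W(\alpha)$. The factor $N/(N-1)$ is thus the exact worst-case loss of deterministic linear policies relative to this randomized rule.

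## 8. Conclusion

For i.i.d. demand, we have determined the trade-off between forecast error and average variance under neutral linear allocation, with and without equal shares. For autocorrelated demand, we have determined it up to a sharp factor and found its slope at the uniform split. The exact frontier for autocorrelated demand remains open, as does the exact frontier for a general fixed memory.

## Appendix A: Proofs

### A.1. Lower bounds

**Proof of Proposition 1.** Write $T_n=O_nI_n$ with $O_n(0)=\alpha$. Then $x_n=I_n(0)\in[-1,1]$, and market clearing at $z=0$ gives $\alpha\sum_nx_n=N$.

Let $\Theta=\prod_mI_m$, $\Theta_n=\prod_{m\ne n}I_m$ and $P=\prod_mx_m$. Multiplication by $I_n$ is an isometry, so
$$NP=\sum_n\langle T_n,\Theta\rangle=\sum_n\langle O_n,\Theta_n\rangle=\alpha\sum_nP_n+\sum_n\langle O_n-\alpha,\Theta_n-P_n\rangle.$$
Also $NP=\alpha\sum_nx_nP=\alpha\sum_nx_n^2P_n$. Hence
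$$\sum_n\langle O_n-\alpha,\Theta_n-P_n\rangle=-\alpha L(x).$$
Apply the Cauchy–Schwarz inequality, using $\|O_n-\alpha\|^2=\|T_n\|^2-\alpha^2$ and $\|\Theta_n-P_n\|^2=1-P_n^2$. Inequality (2) then follows from (1). ∎

**Lemma 2.** *Let $0<\Delta<2$ and $X=\{x\in[-1,1]^N:\sum_n(1-x_n)=\Delta\}$. Then $Q>0$ on $X$, and every minimizer of $R$ on $X$ is a permutation of some $x^{(k)}$ with $2\le k\le N$.*

**Proof.** If $Q(x)=0$, then every $x_n=\pm1$ and $\Delta$ is an even integer. So $Q>0$ on $X$, and a minimizer $x$ exists. Put $s=2-\Delta=2y_2$.

*Step 1: all coordinates are positive.* We have
$$R_2=\frac{s^2(1-y_2^2)}{N+(N-2)y_2^2}<\frac{s^2}N.$$
Suppose $x_1=-t\le0$. Then $\sum_{n\ge2}(1-x_n)=1-s-t$. So the other coordinates are positive, and their product $p$ is at least $s+t$. Superadditivity of $\sinh$ on $[0,\infty)$ gives $\sum_{n\ge2}(1/x_n-x_n)\le1/p-p$. Therefore
$$L=p(1-t^2)-tp\sum_{n\ge2}(1/x_n-x_n)\ \ge\ (p-t)(1+tp)\ \ge\ s.$$
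Since $Q\le N$, this gives $R(x)\ge s^2/N>R_2$, a contradiction.

*Step 2: the case where at most two coordinates differ from 1.* Write $x=(x_1,x_2,1,\dots,1)$ and $p=x_1x_2<1$. Then $x_1+x_2=s$, $L=s(1-p)$, and
$$\frac{s^2}{R}=\frac{2-s^2+2p}{(1-p)^2}+(N-2)\frac{1+p}{1-p}.$$
The first numerator equals $2-x_1^2-x_2^2>0$, so the right side is strictly increasing in $p$. Hence $x_1=x_2$ and $x=x^{(2)}$.

*Step 3: the case where at least three coordinates lie in $(0,1)$.* Call these coordinates free. We show that they are equal. Let $m=R(x)>0$ be the minimum value. Near $x$, define the functions
$$w_n=1/x_n,\qquad\Lambda=\sum_nw_n-(N-\Delta),\qquad S=\sum_nw_n^2,\qquad K=mNP^{-2},$$
where $P=\prod_nx_n$. On $X$ we have $L=P\Lambda$ and $Q=N-P^2S$. So $\Lambda>0$, and
$$F=\Lambda^2+mS-K=(L^2-mQ)/P^2$$
has a local minimum on $X$ at $x$, with value zero.

Evaluate $\Lambda$, $S$ and $K$ at $x$, and put $\varphi(w)=mw^3+\Lambda w^2-Kw$. Differentiation gives $\partial F/\partial x_n=-2\varphi(w_n)$ and
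$$\tfrac12\,\xi^\top\nabla^2F\,\xi=\sum_nw_n^2\varphi'(w_n)\xi_n^2+\Big(\sum_nw_n^2\xi_n\Big)^2-2K\Big(\sum_nw_n\xi_n\Big)^2. \tag{A1}$$
By optimality, $\varphi(w_n)$ is the same for all free coordinates. Moreover, (A1) is nonnegative whenever $\xi$ is supported on the free coordinates and sums to zero.

The function $\varphi$ is strictly convex on $(0,\infty)$. So if the free $w_n$ are not all equal, they take exactly two values $u>v>1$. The equation $\varphi(u)=\varphi(v)$ gives
$$K=m(u^2+uv+v^2)+\Lambda(u+v), \tag{A2}$$
and hence
$$\varphi'(u)=(u-v)[m(2u+v)+\Lambda],\qquad\varphi'(v)=-(u-v)[m(u+2v)+\Lambda]<0.$$
If $v$ occurred twice, taking $\xi=1$ and $\xi=-1$ on those two coordinates would make (A1) negative. So $v$ occurs once, $u$ occurs $k\ge2$ times, and the remaining $j=N-k-1$ values of $w_n$ equal 1.

Take $\xi=1/k$ on the $u$-coordinates and $\xi=-1$ on the $v$-coordinate. By (A2), expression (A1) divided by $u-v$ equals
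$$m(u-v)uv+(u^2-v^2)(u+v-\Lambda)-\Big(1-\frac1k\Big)u^2\,[m(2u+v)+\Lambda]. \tag{A3}$$
To bound the middle term, compare (A2) with $K=\Lambda^2+mS$. This gives
$$\Lambda(u+v-\Lambda)=m[(k-1)u^2-uv+j]\le m[(k-1)u^2+j].$$
Since $P^{-2}=u^{2k}v^2$, Bernoulli's inequality gives
$$\frac{\Lambda^2}m=\sum_n(P^{-2}-w_n^2)\ge ku^2(u^{2k-2}-1)+j(u^{2k}-1)\ge k(u^2-1)[(k-1)u^2+j].$$
Thus $u+v-\Lambda\le\Lambda/(k(u^2-1))$, and the middle term of (A3) is at most $\Lambda/k\le(1-1/k)u^2\Lambda$. The first term is less than $mu^3\le(1-1/k)u^2m(2u+v)$. So (A3) is negative, a contradiction. ∎

### A.2. Constructions

We use two elementary observations. The first turns approximate market clearing into exact market clearing.

**(N)** Let $I_n$ be real inner functions. Let $Y_n$ be real, and suppose that each $Y_n$ and $G=\frac1N\sum_nI_nY_n$ are invertible in $\mathbb H^\infty$. Then $T_n=I_nY_n/G$ is an admissible policy for every $\psi$, and $M(T_n)=|Y_n(0)/G(0)|$ by Lemma 1(b).

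For the second, let $0<\rho<1$. Let $\zeta_1,\dots,\zeta_k$ be the vertices, in any order, of a regular $k$-gon centered at zero, with $|\rho\zeta_n|<1$. For $k=2$ this means $\zeta_2=-\zeta_1$. Put $A_n=(1+\zeta_n)/(1+\rho\zeta_n)$ and $t=(-\zeta_1)^k$. Expanding in a geometric series, and factoring over the roots of unity, gives respectively
$$\frac1k\sum_nA_n=\frac{1-\rho^{k-1}t}{1-\rho^kt},\qquad\prod_nA_n=\frac{1-t}{1-\rho^kt}.$$
Consequently,
$$(1-\rho^k)\Big(\frac1k\sum_nA_n-1\Big)=\rho^{k-1}(1-\rho)\Big(\prod_nA_n-1\Big). \tag{A4}$$

Multiplying a filter by complex roots of unity would not give a real policy. The next lemma provides a real substitute.

**Lemma 3.** *For $k\ge2$ and $\varepsilon>0$ there are real inner functions $u_1,\dots,u_k$, continuous on the closed disc except at $\pm1$, such that:*

(a) *at each point of $\mathbb T\setminus\{\pm1\}$, the values $u_1,\dots,u_k$ are respectively within $\varepsilon$ of the $k$ vertices of a regular $k$-gon inscribed in $\mathbb T$;*

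(b) *$|u_n|\le\varepsilon$ on $(-1,1)$.*

**Proof.** Let $h>0$ and $q=e^{-h}$. On the strip $|\operatorname{Im}w|\le h$, define
$$U(w)=2q\cos w\cdot\exp\Big(\sum_{j\ge1}\frac{(-q^2)^j\cos2jw}{j\cosh2jh}\Big).$$
Since $|\cos2jw|\le\cosh2jh$, the series converges uniformly and is $O(q^2)$ as $h\to\infty$.

At $w=s\pm ih$ we have $2q\cos w=e^{\mp is}(1+q^2e^{\pm2is})$, and the series has real part $-\log|1+q^2e^{2is}|$. So on the boundary of the strip, $|U|=1$ and $U=e^{\mp is}+O(q^2)$. Also, $U$ is bounded in the strip, and is real and $O(q)$ on the real axis. For large $h$, take
$$u_n(z)=U\Big(\frac{2h}\pi\log\frac{1+z}{1-z}+\frac{2\pi n}k\Big).\qquad∎$$

**Lemma 4.** *Suppose demand is i.i.d., $2\le k\le N$ and $0<\Delta<k$. There are neutral policies of level $\alpha$ with $T_n(0)=\alpha x_n^{(k)}$ whose tax is arbitrarily close to $\alpha^2-1+\alpha^2R_k/N$.*

**Proof.** Write $x=x^{(k)}$ and $y=y_k$. With $u_n$ from Lemma 3, set
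$$I_n=\frac{y+zu_n}{1+yzu_n}\quad(n\le k),\qquad I_n=1\quad(n>k).$$
These are real inner functions with $I_n(0)=x_n$. Define $\Theta$, $\Theta_n$ and $P=y^k$ as in the proof of Proposition 1. Here
$$L=ky^{k-1}(1-y^2),\qquad Q=N(1-y^{2k})-y^{k-1}L.$$
The arithmetic–geometric mean inequality gives $L\le1-y^{2k}$. Hence $\eta=L/Q$ lies in $(0,1]$. Put
$$Y_n=1-\eta(\Theta_n-P_n).$$
Then $Y_n(0)=1$ and $\operatorname{Re}Y_n\ge\eta P_n>0$, so $Y_n$ is invertible in $\mathbb H^\infty$.

Apply (A4) with $\rho=y^2$ to the approximate polygon $zu_n/y$. This gives
$$\sum_{n\le k}(I_n-y)=\frac{L}{1-y^{2k}}(\Theta-P)+O(\varepsilon)$$
a.e. on $\mathbb T$, and hence throughout the disc. Since $I_nY_n-x_n=(1+\eta P_n)(I_n-x_n)-\eta(\Theta-P)$, we obtain
$$\sum_n(I_nY_n-x_n)=\Big[\frac{(1+\eta y^{k-1})L}{1-y^{2k}}-N\eta\Big](\Theta-P)+O(\varepsilon).$$
The bracket equals $(L-\eta Q)/(1-y^{2k})=0$.

Thus $G=\frac1N\sum_nI_nY_n$ satisfies $G=1/\alpha+O(\varepsilon)$ and $G(0)=1/\alpha$. For small $\varepsilon$, observation (N) gives a neutral policy of level exactly $\alpha$, with $T_n(0)=\alpha x_n$ and
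$$\|T_n\|^2=\alpha^2\big[1+\eta^2(1-P_n^2)\big]+O(\varepsilon).$$
Average over $n$ and use $\eta^2Q=R_k$. For $k=2$ one may instead take $u_n=(-1)^n$, and then the error terms vanish. ∎

**Lemma 5.** *For $N\ge3$ and $0<s\le N-2$, there are $N$ real inner functions with constant sum $s$.*

**Proof.** For $s=N-2$, use the constants $-1,1,\dots,1$. Otherwise, for $\ell>0$ let
$$E_\ell(w)=\prod_{j\in\mathbb Z}\big[\tanh(w-jN\ell)\,\tanh(w-jN\ell-\ell)\big].$$
The bracketed factors tend to 1 exponentially in $|j|$, so $E_\ell$ is elliptic with periods $N\ell$ and $i\pi$. Modulo periods it has two poles, at $i\pi/2$ and $\ell+i\pi/2$. Both are simple, so their residues are opposite.

It follows that $\sum_{n=0}^{N-1}E_\ell(w+n\ell)$ has no poles and is constant. Its value at $w=0$ is $\sum_{n=2}^{N-1}E_\ell(n\ell)$. Each of these $N-2$ terms is continuous in $\ell$, tends to 0 as $\ell\to0$, and tends to 1 as $\ell\to\infty$. Choose $\ell$ so that the constant equals $s$.

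We have $|\tanh w|\le1$ on the strip $|\operatorname{Im}w|\le\pi/4$, with equality on its boundary. So the functions $E_\ell(\operatorname{artanh}z+n\ell)$, $0\le n<N$, are real and inner, and they sum to $s$. ∎

The last construction lets the level vary with frequency.

**Lemma 6.** *Let $\gamma$ be a real polynomial with $0<|\gamma|<1$ on the closed disc and $\gamma(0)=1/\alpha$. There are balanced neutral policies of level $\alpha$ and finite memory whose tax is arbitrarily close to $\int f\,\tau_N(1/|\gamma|)$.*

**Proof.** *Step 1: a neutral policy.* Define the real rational functions
$$\rho(z)=\gamma(z)\gamma(1/z),\qquad\beta=\frac{\rho^{N-1}(1-\rho)}{1-\rho^{N-1}}.$$
On $\mathbb T$ we have $\rho=|\gamma|^2\in(0,1)$, and $\beta$ is finite and positive. Choose a real finite Blaschke product $B$ such that $\rho B$, $\beta B$ and $\beta\rho B$ have no poles in the disc. Take $u_n$ from Lemma 3 with $k=N$. For an integer $J\ge1$, put
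$$\zeta_n=\frac{z^JBu_n}\gamma,\qquad A_n=\frac{1+\zeta_n}{1+\rho\zeta_n},\qquad C_n=\prod_{m\ne n}A_m,\qquad Y_n=1-\beta(C_n-1).$$

The function $\rho\zeta_n$ lies in $\mathbb H^\infty$ and has boundary modulus $|\gamma|<1$, so $A_n\in\mathbb H^\infty$. On $\mathbb T$, $\gamma A_n=(\gamma+v)/(1+\bar\gamma v)$ with $v=\gamma\zeta_n$ unimodular. Hence $\gamma A_n$ is inner.

Since $A_n-1=(1-\rho)\zeta_n/(1+\rho\zeta_n)$, both $A_n-1$ and $\beta(A_n-1)$ lie in $z^J\mathbb H^\infty$. By telescoping, so do $C_n-1$ and $Y_n-1$. On $\mathbb T$,
$$\beta|C_n|=\frac{|\gamma|^{N-1}}{1+\rho+\dots+\rho^{N-2}}<1.$$
So $\operatorname{Re}Y_n\ge\min_{\mathbb T}\beta>0$ on the circle, and therefore in the disc.

Because $1+\beta=(1-\rho^N)/(1-\rho^{N-1})$, identity (A4) gives
$$G:=\frac1N\sum_nA_nY_n=1+(1+\beta)\Big(\frac1N\sum_nA_n-1\Big)-\beta\Big(\prod_nA_n-1\Big)=1+O(\varepsilon),$$
uniformly in $J$. For small $\varepsilon$, apply (N) to the inner functions $\gamma A_n$ and the invertible functions $Y_n/\gamma$. The policy $T_n=A_nY_n/G$ is balanced and neutral of level $\alpha$.

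*Step 2: its tax.* On $\mathbb T$,
$$|A_nY_n|^2=\frac{1+\beta^2(\rho^{1-N}-1)}\rho-\frac{2\beta(1+\beta)}\rho\operatorname{Re}(C_n-1).$$
The first term equals $1+\tau_N(1/|\gamma|)$. The functions $C_n-1\in z^J\mathbb H^\infty$ are bounded uniformly in $J$. Since trigonometric polynomials are dense in $L^1$, their integrals against any fixed $L^1$ function tend to zero as $J\to\infty$. Choosing $\varepsilon$ small and then $J$ large brings the tax as close as desired to $\int f\tau_N(1/|\gamma|)$. Fix these choices, with $\varepsilon<\frac14\min_{|z|\le1}|\gamma|$.

*Step 3: finite memory.* For $t$ in a small cube $[1-\delta,1+\delta]^N$, keep $Y_n$ fixed and set
$$A_n^t=\frac{1+\zeta_n/t_n}{1+t_n\rho\zeta_n},\qquad T_n^t=\frac{A_n^tY_n}{\frac1N\sum_mA_m^tY_m}.$$
These balanced policies depend continuously on $t$ in $\mathbb H^\infty$. The inner factor of $T_n^t$ is $t_n\gamma A_n^t$, so $M(T_n^t)=\alpha/t_n$.

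This inner factor extends continuously, with modulus one, to $\mathbb T\setminus\{\pm1\}$. Its singular measure is therefore carried by $\{\pm1\}$. An atom there would force a radial limit of zero, but Lemma 3(b) keeps the factor bounded away from zero on $(-1,1)$. So there is no singular factor.

By Lemma 1(c) and Hurwitz's theorem, $M$ is continuous under locally uniform convergence on a disc of radius greater than one, among functions equal to 1 at the origin. Thus $M(T_n^t(r\,\cdot))$ is continuous in $t$ for each $r<1$. By Lemma 1(c), it increases to $\alpha/t_n$ as $r\uparrow1$. The convergence is uniform in $t$ by Dini's theorem.

Fix $r$ near 1, and let $\tilde T_n^t$ be the Taylor polynomial of $T_n^t(r\,\cdot)$ of degree $d$. As $d\to\infty$, these polynomials converge uniformly in $t$ and in $|z|\le r^{-1/2}$. By compactness of the cube, their values of $M$ converge uniformly in $t$. So for suitable $r$ and $d$, the continuous function $M(\tilde T_n^t)-\alpha$ is positive on the face $t_n=1-\delta$ and negative on the face $t_n=1+\delta$. The Poincaré–Miranda theorem gives a point $t$ at which all $N$ of these functions vanish.

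Dilation and truncation preserve the conditions $\sum_nT_n=N$ and $T_n(0)=1$. The resulting policy is therefore balanced and neutral of level $\alpha$. By dominated convergence, its tax is as close as desired to that of Step 2 when $\delta$ is small, $r$ is near 1 and $d$ is large. ∎

### A.3. Main results

**Proof of Theorem 1.** For a balanced policy, every $x_n$ equals $c=1/\alpha$, so $x=x^{(N)}$. Direct substitution gives
$$\alpha^2-1+\frac{\alpha^2}NR_N=\alpha^2-1+\alpha^2\,\frac{c^{2N-2}(1-c^2)^2}{1-c^{2N-2}}=\tau_N(\alpha).$$
Proposition 1 gives the lower bound. Lemma 4 with $k=N$ gives the upper bound, and Lemma 6 with $\gamma\equiv c$ gives it with finite memory. ∎

**Proof of Theorem 2.** For $\Delta<2$, the lower bound follows from Proposition 1 and Lemma 2, and the upper bound from Lemma 4.

For $\Delta\ge2$, the lower bound follows from $\|T_n\|\ge M(T_n)=\alpha$. It is attained by $T_n=\alpha I_n$, where the $I_n$ come from Lemma 5 with $s=N/\alpha=N-\Delta$.

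It remains to identify the minimizers. As $\Delta\downarrow0$,
$$\frac1{R_k}=\frac{N(y_k^{-2k}-1)}{k^2(1/y_k-y_k)^2}-\frac1{k(1-y_k^2)}=\frac{N-1}{2\Delta}+\frac N2-\frac{N+1}{4k}+O(\Delta), \tag{A5}$$
so $k=N$ is the unique minimizer for small $\Delta$. As $\Delta\uparrow2$, we have $R_2\to0$, while $R_k$ has a positive limit for each $k\ge3$. ∎

**Proof of Theorem 3.** For a neutral policy of level $\alpha$, let $g=\frac1N\sum_n|T_n|^2$. Market clearing gives $g\ge1$, and concavity of the logarithm gives $\int\log g\ge2\log\alpha=\int\log a^2$. At almost every frequency, $a^2$ minimizes $fs-\lambda\log s$ over $s\ge1$. Hence
$$\int fg\ \ge\ \int fa^2+\lambda\int(\log g-\log a^2)\ \ge\ \int fa^2.$$
This proves the first inequality. The second is immediate, and the last follows from (3).

For the third, by Lemma 6 it suffices to approximate $\int f\tau_N(a)$ by values $\int f\tau_N(1/|\gamma|)$. Let
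$$p_j=(1-1/j)\min\{\log a,\,j\}+\kappa_j,$$
where the constant $\kappa_j>0$ is chosen so that $\int p_j=\log\alpha$. Then $\kappa_j\to0$ and $f\tau_N(e^{p_j})\le2e^{2\kappa_j}\max\{f,\lambda\}$. By dominated convergence, $\int f\tau_N(e^{p_j})\to\int f\tau_N(a)$.

The Fejér means of $p_j$ converge to it boundedly a.e. Each such mean $p$ is an even, strictly positive trigonometric polynomial with $\int p=\log\alpha$. Write $p=\operatorname{Re}q$ on $\mathbb T$, where $q$ is a real polynomial with $q(0)=\log\alpha$. The Taylor polynomials $\gamma$ of $e^{-q}$ eventually satisfy the hypotheses of Lemma 6, and $1/|\gamma|\to e^p$ uniformly on $\mathbb T$. ∎

**Proof of Corollary 1.** As $\alpha\downarrow1$, we have $\lambda\downarrow f_*$. Jensen's inequality and the bound $(\lambda-f)^+\le\lambda\log^+(\lambda/f)$ give
$$f_*(\alpha^2-1)\le W(\alpha)\le2\lambda\log\alpha\le\lambda(\alpha^2-1).$$
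This proves the first limit. With Theorem 3, it also gives the upper bounds for the other two.

By the second expression in (1), the tax of any policy is at least $f_*$ times its tax under i.i.d. demand. By Theorem 2 and (A5), the least tax under i.i.d. demand is asymptotic to $\frac N{N-1}(\alpha^2-1)$, because $\alpha^2-1\sim2\Delta/N$. This gives the lower bounds. ∎

**Proof of Proposition 2.** Fix a seller and put $c=1/\alpha$. Write its filter as $T=OI$, where $O(0)=\alpha$ and $I=\sum_j\iota_jz^j$ with $\iota_0=c$.

For $j\ge1$, let $g_j=\sum_{i\ge j}\iota_iz^{i-j}$. Then $\langle g_j,I\rangle=\langle I,z^jI\rangle=0$, so $\iota_j=\langle g_j,1-cI\rangle$. Since $\|1-cI\|^2=1-c^2$, we get $\iota_j^2\le(1-c^2)\|g_j\|^2$. Equivalently, $\|g_{j+1}\|^2\ge c^2\|g_j\|^2$. Starting from $\|g_1\|^2=1-c^2$, this yields
$$\sum_{j=1}^d\iota_j^2=\|g_1\|^2-\|g_{d+1}\|^2\le(1-c^2)(1-c^{2d}).$$
Now $\langle T-1,I\rangle=\alpha-c$, and $T-1$ involves only $z,\dots,z^d$. The Cauchy–Schwarz inequality gives
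$$\|T-1\|^2\ \ge\ \frac{\alpha^2-1}{1-c^{2d}}=\Big(\sum_{j=1}^dc^{2j}\Big)^{-1}>\frac1d.$$
Averaging over sellers proves the lower bound.

For even $N$, let $Z=\sum c^{2j}$ and $h(z)=Z^{-1}\sum c^jz^j$, with both sums over odd $j\le d$. Then $h(c)=1$, so $M(1-h)\ge\alpha$ by Lemma 1(c). By continuity, $M(1-sh)=\alpha$ for some $s\in(0,1]$. Since $h$ is odd, also $M(1+sh)=\alpha$.

The policy $T_n=1+(-1)^nsh$ is therefore balanced and neutral of level $\alpha$, with memory $d$. Its tax is at most $\|h\|^2=1/Z$. The claim follows because $\sum_{j=1}^dc^{2j}\le(1+c^2)Z$. ∎
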